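# Sharp Parameter Conditions for Hybrid Proximal Methods for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Panicucci, Pappalardo and Passacantando proved the convergence in $\mathbb R^n$ of two hybrid proximal methods for common solutions of pseudomonotone problems, with summable errors and with stepsizes and relaxation weights bounded away from zero. We allow these parameters to vanish or oscillate. We prove convergence under a *joint divergence* condition and a weighted error condition, and we need pseudomonotonicity only with respect to solutions. For the method that treats two, or any finite number of, equilibrium problems, the two conditions are necessary and sufficient for convergence on this class of problems, for arbitrary parameter sequences. For the proximal–extragradient method we prove necessity, already for monotone planar problems, in three parameter regimes that include all power-law schedules with extragradient stepsizes bounded away from $1/L$.

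**Keywords:** equilibrium problems, variational inequalities, hybrid proximal point methods, vanishing stepsizes, necessary and sufficient conditions.

## 1 Introduction

The proximal point method (PPM) for a maximal monotone operator with a zero converges weakly if its stepsizes $\lambda_k$ stay away from zero [14]. Brézis and Lions [2] showed that $\sum\lambda_k^2=\infty$ suffices, and a planar rotation shows that nothing weaker does. An analogous condition appears in [9] for a relaxed version of the extragradient method [10] applied to one equation.

For common solutions of several problems, the closest results known to us concern relaxation weights and the order of the steps. Aharoni and Censor [1] require only that the weights assigned to each convex set have an infinite sum; see [4] for an extension to cutters and [8] for paracontractions applied in any order. In those results the underlying operators are fixed, so stepsizes cannot vanish. Splitting with square-summable stepsizes [13] gives ergodic convergence to a zero of the sum of the operators, which need not be a common solution.

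The hybrid methods of [12] find a common solution of an equilibrium problem (EP) and a variational inequality problem (VIP), or of two EPs. Later papers, such as [3, 6, 7], remove generalized monotonicity for a single problem by using different algorithms. Nonsummable errors are treated in [11] through Tikhonov regularization, which yields approximate solutions.

In this paper we keep the algorithms of [12] and ask which parameters make them converge. Imposing the Brézis–Lions condition on each problem separately turns out to be insufficient, even for monotone linear data and decreasing stepsizes. We find the condition that has to replace it.

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $f\colon C\times C\to\mathbb R$ vanish on the diagonal, and let $F\colon C\to\mathbb R^n$. The problems are to find $\bar x\in C$ with

$$f(\bar x,y)\ge0\quad\text{for all }y\in C,\tag{EP}$$

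$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in C.\tag{VIP}$$

Their solution sets are denoted by $\mathcal S(f)$ and $\mathcal S(F)$. We call $f$ *pseudomonotone with respect to its solutions* if

$$f(y,\bar x)\le0\quad\text{for all }y\in C,\ \bar x\in\mathcal S(f).\tag{1}$$

The same term applies to $F$ through the bifunction $\langle F(x),y-x\rangle$. This standard hypothesis (see, e.g., [9, 15]) follows from the pseudomonotonicity assumed in [12]. We call $f$ *admissible* if it satisfies (1) and $f(\cdot,y)$ is upper semicontinuous for every $y\in C$.

Section 2 introduces joint divergence, extends [12, Theorem 2.1], and shows that the extension is sharp in three regimes. Section 3 turns [12, Theorem 3.1] into an equivalence, for any finite number of admissible bifunctions and arbitrary parameters.

## 2 Hybrid PPM for an EP and a VIP with General Parameters

The following method is that of [12], with the restrictions on its parameters removed.

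**Algorithm 1**

1. **(Initial Step).** Choose $\alpha_k>0$, $\gamma_k>0$, $\beta_k,\delta_k\in[0,1]$, $\varepsilon_k\ge0$ and $x_0\in C$. Put $k=0$.

2. **(Stopping Criterion).** Stop if $x_k$ solves both problems.

3. **(Proximal Step).** Let $\bar y_k\in C$ be any solution of the auxiliary equilibrium problem (AEP)
$$f(\bar y_k,y)+\alpha_k\langle\bar y_k-x_k,y-\bar y_k\rangle\ge0\quad\text{for all }y\in C.$$
Take $y_k\in C$ with $\|y_k-\bar y_k\|\le\varepsilon_k$, and put $z_k=\beta_kx_k+(1-\beta_k)y_k$.

4. **(Extragradient Step).** With $P_C$ the projection onto $C$, put $\bar v_k=P_C(z_k-\gamma_kF(z_k))$ and $v_k=P_C(z_k-\gamma_kF(\bar v_k))$.

5. **(Update).** Put $x_{k+1}=\delta_kx_k+(1-\delta_k)v_k$, increase $k$, and return to Step 2.

A run that stops is regarded as convergent.

To each step we attach a *length* $\ell$, which limits how far it can push the iterate from a given point, and a *gain* $q$, which measures its guaranteed progress. If $F$ has Lipschitz constant $L>0$, we put $\mu_k=\min\{1,1/\alpha_k\}$ and

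$$\begin{aligned}
\ell_{1,k}&=(1-\delta_k)(1-\beta_k)\mu_k,&\qquad q_{1,k}&=(1-\delta_k)(1-\beta_k)\mu_k^2,\\
\ell_{2,k}&=(1-\delta_k)\gamma_k,& q_{2,k}&=(1-\delta_k)\gamma_k^2(1-\gamma_kL)_+.
\end{aligned}\tag{2}$$

**Definition 2.1. (joint divergence).** Let $(\ell_i,q_i)$, $i=1,\dots,N$, be pairs of nonnegative sequences with $q_{i,k}=O(\ell_{i,k})$. For $c>0$ define the *windows*

$$W_i(k,c)=\Big\{t\ge k:\ \sum_{j=k}^{t-1}\ell_{i,j}<c\Big\}.$$

The pairs are *jointly divergent* if for every $c>0$ there are numbers $m_k\ge0$ with $\sum m_k=\infty$ such that

$$\sum_{k=a}^bm_k\le\sum_{t\in[a,b]\cup W_i(b,c)}q_{i,t}\quad\text{for all }i\text{ and all }a\le b.\tag{3}$$

Thus the gains must have a common divergent minorant, where each problem may postpone its contribution by a length $c$ of its own steps.

**Theorem 2.1. (global convergence of Algorithm 1).** *Let $f$ be admissible, and let $F$ be $L$-Lipschitz and pseudomonotone with respect to its solutions. Assume that $\mathcal S(f)\cap\mathcal S(F)\ne\emptyset$ and that the AEPs are solvable. Suppose that $\gamma_kL\le1$ for all large $k$, that the pairs (2) are jointly divergent, and that*

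$$\sum_k(1-\delta_k)(1-\beta_k)\varepsilon_k<\infty.\tag{4}$$

*Then $\{x_k\}$ converges to a point of $\mathcal S(f)\cap\mathcal S(F)$.*

Under the assumptions of [12, Theorem 2.1] both gains are bounded away from zero, so that theorem corresponds to a constant minorant $m_k$. The proof of Theorem 2.1 uses two lemmas, which also serve in Section 3.

**Lemma 2.1. (dual form of joint divergence).** *The pairs $(\ell_i,q_i)$ are jointly divergent if and only if the following two conditions hold:*

(a) *$\sum_kq_{i,k}=\infty$ for every $i$.*

(b) *Whenever $c>0$ and the sets $A_i\subset\mathbb N$ satisfy $\sum_{k\notin A_i}q_{i,k}<\infty$, there is $k$ with $W_i(k,c)\cap A_i\ne\emptyset$ for all $i$.*

**Proof.** Assume joint divergence. Then (a) follows from (3) with $a=0$. For (b), let $B_i$ be the set of $k$ for which $W_i(k,c)$ misses $A_i$, so that $B_i\subset\mathbb N\setminus A_i$. Let $G$ be a maximal interval of $\mathbb N\setminus A_i$, with first element $a$. For $b\in G\cap B_i$ we have $[a,b]\cup W_i(b,c)\subset G$. Hence (3) gives $\sum_{G\cap B_i}m_k\le\sum_Gq_{i,k}$. Summing over $G$ yields $\sum_{B_i}m_k<\infty$, so the sets $B_i$ do not cover $\mathbb N$.

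Conversely, assume (a) and (b), and fix $c$. By (a) all windows are finite. Give each pair $(i,t)$ the budget $q_{i,t}$. For $k=0,1,\dots$, let $m_k$ be the minimum over $i$ of the total budget remaining in $W_i(k,c)$, and withdraw $m_k$ from each of these $N$ windows. Then (3) holds, because $W_i(k,c)\subset[a,b]\cup W_i(b,c)$ for $a\le k\le b$.

Let $A_i$ consist of those $t$ for which the budget of $(i,t)$ is never exhausted. Then $\sum_{t\notin A_i}q_{i,t}\le\sum m_k$. For each $k$ some window $W_i(k,c)$ is exhausted and hence misses $A_i$. By (b) this forces $\sum m_k=\infty$. △

Replacing $A_i$ by its tails shows that the index $k$ in (b) can be taken arbitrarily large. Consequently, joint divergence is unaffected if we change finitely many terms or multiply the terms by factors lying between two positive constants.

The next lemma concerns sequences in $C$ that satisfy

$$\begin{gathered}
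z_{0,k}=x_k,\qquad z_{i,k}=\beta_{i,k}z_{i-1,k}+(1-\beta_{i,k})y_{i,k},\qquad\|y_{i,k}-\bar y_{i,k}\|\le\varepsilon_{i,k},\\
x_{k+1}=\delta_kx_k+(1-\delta_k)z_{N,k},
\end{gathered}\tag{5}$$

where $1\le i\le N$ and $\beta_{i,k},\delta_k\in[0,1]$. We write $w_{i,k}=(1-\delta_k)(1-\beta_{i,k})$. The last part of the proof adapts the idea, familiar from [1, 8], that an iterate can be driven away from a point only by the problems which that point does not solve.

**Lemma 2.2. (convergence principle).** *Let $S_1,\dots,S_N\subset C$ have a common point. Let $r_{i,k}\ge0$, and let $\mu_{i,k},\nu_{i,k}\ge0$ be bounded. Suppose that (5) holds together with the following properties:*

(P1) *$\|\bar y_{i,k}-x\|^2\le\|z_{i-1,k}-x\|^2-r_{i,k}$ for $x\in S_i$, and $r_{i,k}\ge\|\bar y_{i,k}-z_{i-1,k}\|^2$ if $i<N$.*

(P2) *For each $x\in C$ and each bounded set there is $K$ such that $\|\bar y_{i,k}-x\|^2\le\|z_{i-1,k}-x\|^2+K\mu_{i,k}$ whenever $z_{i-1,k}$ lies in that set.*

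(P3) *If along a subsequence $z_{i-1,k}\to x$, $\nu_{i,k}>0$ and $r_{i,k}/\nu_{i,k}\to0$, then $x\in S_i$.*

*If the pairs $\ell_{i,k}=w_{i,k}\mu_{i,k}$, $q_{i,k}=w_{i,k}\nu_{i,k}$ are jointly divergent and $\sum_{i,k}w_{i,k}\varepsilon_{i,k}<\infty$, then $\{x_k\}$ converges to a point of $\bigcap_iS_i$.*

**Proof.** Put $\theta_k=1-\delta_k$ and $E_k=\sum_i(1-\beta_{i,k})\varepsilon_{i,k}$, so that $\sum\theta_kE_k<\infty$. For $\bar x\in\bigcap S_i$, property (P1) gives

$$\|z_{i,k}-\bar x\|\le\|x_k-\bar x\|+E_k,\qquad\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|+\theta_kE_k.$$

Thus $\{x_k\}$ is bounded. Call $k$ *regular* if $E_k\le1$. For regular $k$, all $z_{i,k}$ and $\bar y_{i,k}$ lie in one bounded set.

Fix $x\in C$, and let $K$ denote constants independent of $k$. For regular $k$, convexity of the squared norm gives

$$\|z_{i,k}-x\|^2\le\beta_{i,k}\|z_{i-1,k}-x\|^2+(1-\beta_{i,k})\big(\|\bar y_{i,k}-x\|^2+K\varepsilon_{i,k}\big).$$

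Using (P1) when $x\in S_i$ and (P2) otherwise, we obtain

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-\sum_{i:\,x\in S_i}w_{i,k}r_{i,k}+K\sum_{i:\,x\notin S_i}\ell_{i,k}+K\theta_kE_k.\tag{6}$$

If $k$ is not regular, then $\|x_{k+1}-x_k\|\le\theta_k(2\|x_k-\bar x\|+E_k)\le K\theta_kE_k$. Hence (6) without its negative sum holds for every $k$.

Put $\Delta_k=\theta_kE_k+\sum_iw_{i,k}r_{i,k}$ for regular $k$, and $\Delta_k=\theta_kE_k$ otherwise. Taking $x=\bar x$ in (6) shows that $\sum\Delta_k<\infty$. Choose positive $\eta_k\to0$ with $\sum\Delta_k/\eta_k<\infty$, and define

$$A_i=\{k:\ \Delta_k<\eta_kq_{i,k}\}.$$

Then $\sum_{k\notin A_i}q_{i,k}<\infty$.

Let $k\to\infty$ within $A_i$. Since $q_{i,k}\le K\theta_k$, we get $E_k\to0$, so $k$ is eventually regular. It follows that $(1-\beta_{j,k})r_{j,k}\to0$ for all $j$ and that $r_{i,k}/\nu_{i,k}\to0$. For $j<i$,

$$\|z_{j,k}-z_{j-1,k}\|\le\sqrt{(1-\beta_{j,k})r_{j,k}}+E_k\to0,$$

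and thus $z_{i-1,k}-x_k\to0$. By (P3),

$$\text{every cluster point of }\{x_k\}_{k\in A_i}\text{ belongs to }S_i.\tag{7}$$

Apply Lemma 2.1 with $c=1/p$ to the sets $A_i\cap[p,\infty)$, $p=1,2,\dots$. We obtain $k_p$ and $t_{i,p}\in A_i$ with $t_{i,p}\ge\max\{k_p,p\}$ and

$$\sum_{k_p\le k<t_{i,p}}\ell_{i,k}<1/p\quad\text{for all }i.\tag{8}$$

Only (6)–(8) are used from now on, so we may relabel the sets. After passing to a subsequence, we may assume that $t_{1,p}\le\dots\le t_{N,p}$ and $x_{t_{1,p}}\to\tilde x$. Then $\tilde x\in S_1$ by (7).

Suppose that $j<N$ and $x_{t_{j,p}}\to\tilde x\in S_1\cap\dots\cap S_j$. Every $i$ with $\tilde x\notin S_i$ satisfies $t_{i,p}\ge t_{j+1,p}$. Summing (6) and using (8), we get

$$\|x_{t_{j+1,p}}-\tilde x\|^2\le\|x_{t_{j,p}}-\tilde x\|^2+\frac{KN}{p}+K\sum_{k\ge p}\theta_kE_k\to0.$$

Hence $\tilde x\in S_{j+1}$ by (7). By induction $\tilde x\in\bigcap S_i$. Now (6) gives $\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x\|^2+K\theta_kE_k$, and so the whole sequence converges to its cluster point $\tilde x$. △

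**Proof of Theorem 2.1.** After discarding finitely many iterations, we may assume that $\gamma_kL\le1$ for all $k$. Algorithm 1 has the form (5) with $N=2$, $\beta_{2,k}=\varepsilon_{2,k}=0$ and $\bar y_{2,k}=v_k$. We check (P1)–(P3) for $S_1=\mathcal S(f)$ and $S_2=\mathcal S(F)$, omitting the index $k$.

Consider a proximal step from $z$ to $\bar y$, and take $\mu=\min\{1,1/\alpha\}$, $\nu=\mu^2$ and $r=\|z-\bar y\|^2$. The AEP is equivalent to

$$\|\bar y-x\|^2\le\|z-x\|^2-\|z-\bar y\|^2+\frac2\alpha f(\bar y,x)\quad\text{for all }x\in C.\tag{9}$$

Together with (1) this gives (P1). In particular $\bar y$ is bounded when $z$ is, which proves (P2) for $\alpha<1$. For $\alpha\ge1$, (P2) follows from (9), because $f(\cdot,x)$ is bounded above on compact subsets of $C$.

If $z\to x$ and $r/\nu\to0$, then $\bar y\to x$ and $\alpha(\bar y-z)\to0$. Upper semicontinuity in the AEP then gives $x\in\mathcal S(f)$, which is (P3).

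For the extragradient step take $\mu=\gamma$, $\nu=\gamma^2(1-\gamma L)$ and $r=(1-\gamma^2L^2)\|z-\bar v\|^2$. Let $x\in\mathcal S(F)$, so that $\langle F(\bar v),x-\bar v\rangle\le0$. The two projection inequalities yield the classical estimate

$$\begin{aligned}
\|v-x\|^2&\le\|z-x\|^2-\|z-v\|^2+2\gamma\langle F(\bar v),\bar v-v\rangle\\
&\le\|z-x\|^2-\|z-\bar v\|^2-\|\bar v-v\|^2+2\gamma\langle F(z)-F(\bar v),v-\bar v\rangle\\
&\le\|z-x\|^2-r,
\end{aligned}$$

which is (P1). Property (P2) follows from $\|v-z\|\le\gamma\|F(\bar v)\|$. Finally, $r/\nu\to0$ implies $(\bar v-z)/\gamma\to0$. Passing to the limit in $\langle F(z)+(\bar v-z)/\gamma,\,y-\bar v\rangle\ge0$, $y\in C$, gives (P3). Lemma 2.2 now applies. △

**Remark 2.1. (checking joint divergence).**

(i) The condition $\sum_k\min_iq_{i,k}=\infty$ is sufficient: take $m_k=\min_iq_{i,k}$.

(ii) A pair with $\ell_{j,k}=O(q_{j,k})$ and $\sum_kq_{j,k}=\infty$ can be ignored. Indeed, in Lemma 2.1(b) we then have $\sum_{k\notin A_j}\ell_{j,k}<\infty$. Every window has total length at least $c$, so all late windows meet $A_j$.

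(iii) These two tests do not exhaust the condition. Let $L=1$ and $\beta_k=\delta_k=0$. Let $1/\alpha_k$ equal $(k+2)^{-1/2}$ for even $k$ and $(k+2)^{-1}$ for odd $k$, and define $\gamma_k$ with the parities reversed. Neither test applies. However, the indices $j$ with $2j\notin A_1$ or $2j+1\notin A_2$ satisfy $\sum1/(j+1)<\infty$, and both windows at $2j$ eventually contain $2j+1$. Hence Lemma 2.1 gives joint divergence.

**Remark 2.2. (unknown constants).** Take constant $\beta_k,\delta_k\in[0,1)$, summable errors, and $\alpha_k=1/\gamma_k=\sqrt{k+1}$. Then Theorem 2.1 applies for every $L$, without a linesearch. If in addition $f(x,y)+f(y,x)\le\eta\|x-y\|^2$ for some unknown $\eta$, the AEPs are eventually strongly monotone.

### 2.1 Sharpness and examples

The next theorem shows that in three regimes Theorem 2.1 cannot be improved, even for monotone data.

**Theorem 2.2. (exact conditions for Algorithm 1).** *Fix $L>0$ and parameters with $\sup_k\gamma_kL<1$. Assume one of the following:*

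(a) *$\sup\alpha_k<\infty$ or $\inf\gamma_k>0$.*

(b) *$q_{1,k}=O(q_{2,k})$ or $q_{2,k}=O(q_{1,k})$.*

(c) *$\sup\beta_k<1$, $\{\alpha_k\}$ is nondecreasing, and $\{\gamma_k\}$ is nonincreasing.*

*In cases (a) and (b), joint divergence is equivalent to $\sum q_{1,k}=\sum q_{2,k}=\infty$. In case (c) it is equivalent to*

$$\sum_k(1-\delta_k)\min\{1/\alpha_k,\gamma_k\}^2=\infty.\tag{10}$$

*If joint divergence or (4) fails, then some run of Algorithm 1 fails to converge to a common solution, for monotone data in $\mathbb R^2$ that satisfy the assumptions of Theorem 2.1 on $f$ and $F$.*

**Proof.** The equivalence in cases (a) and (b) follows from Lemma 2.1(a) and Remark 2.1. Write $\theta_k=1-\delta_k$, $w_k=\theta_k(1-\beta_k)$ and $\lambda_k=1/\alpha_k$. The first three examples use $C=\mathbb R^2=\mathbb C$. All examples except the first use exact steps and $x_0\ne0$.

*Failure of (4).* Take $f(x,y)=x^{(2)}(y^{(2)}-x^{(2)})$, $F=0$, $x_0=(0,1)$ and $y_k=\bar y_k+(\varepsilon_k,0)$. The second coordinate stays positive, so the run does not stop. The first coordinate tends to infinity.

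*The case $\sum q_{1,k}<\infty$.* Take $f(x,y)=\langle\mathrm ix,y-x\rangle$ and $F=0$. Each iteration multiplies $x_k$ by $1-w_k+w_k/(1+\mathrm i\lambda_k)$, whose real part is positive and at least $1-q_{1,k}$. Thus $x_k$ stays away from the only common solution $0$.

*The case $\sum q_{2,k}<\infty$.* Take $f=0$ and $F(x)=\mathrm iLx$. The multiplier now has real part $1-\theta_k\gamma_k^2L^2$, and the same conclusion holds.

It remains to treat (c). By Remark 2.1(i), condition (10) implies joint divergence. Suppose that (10) fails. We construct a nonconvergent run with exact steps, which by Theorem 2.1 also shows that joint divergence fails.

Rescale so that $L=1$, and put $m_k=\min\{\lambda_k,\gamma_k\}$. By the examples above we may assume that both series of gains diverge. This forces $\lambda_k\to0$ and $\gamma_k\to0$. Take

$$C=\mathbb R^2_+,\qquad F(x)=\mathrm ix,\qquad f(x,y)=\langle-\mathrm ix,y-x\rangle.$$

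In terms of the polar angle $\varphi$, the set $\mathcal S(f)$ is the ray $\varphi=\pi/2$, and $\mathcal S(F)$ is the ray $\varphi=0$. Direct computation shows that the proximal step turns $x_k$ counterclockwise by $a_k$, and the extragradient step turns $z_k$ clockwise by $b_k$, where

$$a_k=\min\Big\{\arctan\lambda_k,\ \frac\pi2-\varphi(x_k)\Big\},\qquad b_k=\min\Big\{\arctan\frac{\gamma_k}{1-\gamma_k^2},\ \varphi(z_k)\Big\}.$$

Each of these steps multiplies the norm by a factor between the cosine of its angle and $1$. In particular $x_k\ne0$ for all $k$.

For large $k$, the angle $a_k'=\varphi(z_k)-\varphi(x_k)$ lies in $[(1-\beta_k)a_k/2,\,a_k]$, and

$$\varphi(x_{k+1})-\varphi(x_k)=\kappa_k\theta_k(a_k'-b_k),\qquad\|x_{k+1}\|\ge\big(1-K\theta_k(a_k^2+b_k^2)\big)\|x_k\|,\tag{11}$$

with $\kappa_k\in[1/2,2]$ and a constant $K$.

Split the large indices into the intervals $I_j$ on which $2^{-j-1}<\max\{\lambda_k,\gamma_k\}\le2^{-j}$. By monotonicity, one of the two stepsizes exceeds $2^{-j-1}$ throughout $I_j$, and the other is then at most $2m_k$. Let $t_k$ be the angle between $x_k$ and the solution ray of the problem having the former stepsize, and put $u_k=\min\{2^{-j},t_k\}$. For $k\in I_j$ the formulas above give

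$$a_k+b_k\le K(u_k+m_k),\qquad t_{k+1}\le t_k-\theta_k(\kappa u_k-Km_k),$$

with $K$ and $\kappa\in(0,1/4]$ independent of $j$.

The function $V(t)=\int_0^t\min\{2^{-j},s\}\,ds$ is nondecreasing and has a $1$-Lipschitz derivative. Therefore

$$V(t_{k+1})\le V(t_k)-\frac\kappa2\theta_ku_k^2+K'\theta_km_k^2.$$

Since $V\le2^{-j}\pi/2$ on $[0,\pi/2]$, summing over $I_j$ and then over $j$ gives $\sum\theta_k(a_k^2+b_k^2)<\infty$. By (11), $x_k$ stays away from the only common solution $0$. △

**Example 2.1.** Let $1-\delta_k\asymp k^{-a}$, $1-\beta_k\asymp k^{-b}$, $\alpha_k\asymp k^{c}$, $\gamma_k\asymp k^{-d}$ and $\varepsilon_k\asymp k^{-e}$, with nonnegative exponents and $\sup\gamma_kL<1$. By case (b), Algorithm 1 converges for all data allowed in [12, Theorem 2.1] if and only if

$$a+b+2c\le1,\qquad a+2d\le1,\qquad a+b+e>1.$$

**Example 2.2.** Let $L=1$, $\beta_k=\delta_k=0$ and $n_j=2^{j^2}$. Divide $\mathbb N$ into consecutive blocks of sizes $n_1,n_2,\dots$. On block $j$ let $(\alpha_k^{-2},\gamma_k^2)$ equal $(1/n_j,1/n_{j+1})$ for odd $j$ and $(1/n_{j+1},1/n_j)$ for even $j$. Both stepsize sequences are nonincreasing and satisfy the Brézis–Lions condition. Nevertheless (10) fails, and so does the algorithm.

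## 3 Hybrid PPM for Several EPs: the Exact Criterion

We now consider $N$ bifunctions $f_1,\dots,f_N$ on $C\times C$. For $N=2$ and $\beta_{2,k}=0$, the following method is Algorithm 2 of [12]. Since $\beta_{i,k}=1$ is allowed, it also covers visiting the problems in any order.

**Algorithm 2**

1. **(Initial Step).** Choose $\alpha_{i,k}>0$, $\beta_{i,k},\delta_k\in[0,1]$, $\varepsilon_{i,k}\ge0$ and $x_0\in C$. Put $k=0$.

2. **(Stopping Criterion).** Stop if $x_k$ solves all the problems.

3. **(Proximal Steps).** Put $z_{0,k}=x_k$. For $i=1,\dots,N$, let $\bar y_{i,k}\in C$ be any solution of
$$f_i(\bar y_{i,k},y)+\alpha_{i,k}\langle\bar y_{i,k}-z_{i-1,k},y-\bar y_{i,k}\rangle\ge0\quad\text{for all }y\in C,\tag{12}$$
and take $y_{i,k}\in C$ and $z_{i,k}$ as in (5).

4. **(Update).** Put $x_{k+1}=\delta_kx_k+(1-\delta_k)z_{N,k}$, increase $k$, and return to Step 2.

With $w_{i,k}=(1-\delta_k)(1-\beta_{i,k})$ and $\mu_{i,k}=\min\{1,1/\alpha_{i,k}\}$, the lengths and gains are

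$$\ell_{i,k}=w_{i,k}\mu_{i,k},\qquad q_{i,k}=w_{i,k}\mu_{i,k}^2.\tag{13}$$

Note that $\ell_{i,k}^2\le q_{i,k}\le\ell_{i,k}$.

**Theorem 3.1. (characterization of convergence of Algorithm 2).** *For any $N$ and any parameters as in Step 1, the following are equivalent:*

(A) *For every $n$, every $C\subset\mathbb R^n$ and all admissible $f_1,\dots,f_N$ with a common solution, every run of Algorithm 2 along which (12) is solvable converges to a common solution.*

(B) *The pairs (13) are jointly divergent, and $\sum_{i,k}w_{i,k}\varepsilon_{i,k}<\infty$.*

*If (B) fails, there is a counterexample with $C=\mathbb R^n$, $n\le3N$, in which every $f_i(x,\cdot)$ is convex and the AEPs are solvable at every point.*

**Proof.** Properties (P1)–(P3) were verified for proximal steps in the proof of Theorem 2.1. Hence (B) implies (A) by Lemma 2.2.

If some series of weighted errors diverges, or some series of gains converges, use the first or second example in the proof of Theorem 2.2 for that index and let the other bifunctions vanish.

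In the remaining case, Lemma 2.1 provides $c\in(0,1]$ and infinite sets $A_i$ with $\sum_{k\notin A_i}q_{i,k}<\infty$ such that

$$\max_ih_i(k)\ge c\quad\text{for all }k,\qquad\text{where }h_i(k)=\sum_{t=k}^{n_i(k)-1}\ell_{i,t},\quad n_i(k)=\min\big(A_i\cap[k,\infty)\big).\tag{14}$$

We first build a trajectory and then define bifunctions that generate it. The iterate will have one block for each problem. Before a time in $A_i$ arrives, block $i$ hands almost all of its norm to other blocks, at a summable loss.

*Step 1: the timetable.* Put $B=32N/c$, and choose $k_0$ so that

$$\sigma:=\sum_i\ \sum_{k\ge k_0,\ k\notin A_i}q_{i,k}\le\frac1{8B^2}.$$

If $a>k_0$ and $h_i(a-1)\ge c>h_i(a)$, call $E=[a,n_i(a))$ a *passage* of $i$. The passages of $i$ are disjoint and miss $A_i$. Hence the numbers $\sigma_E=\sum_{k\in E}q_{i,k}$, taken over all passages of all indices, have sum at most $\sigma$.

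The length of $E$ is $h_i(a)\ge c-\ell_{i,a-1}\ge c-\sqrt\sigma\ge c/2$. Call $k\in E$ *eligible* if $\mu_{i,k}\le\sqrt{\sigma_E}$. The other steps of $E$ have total length at most $\sqrt{\sigma_E}\le c/4$, so the eligible steps have total length at least $c/4$.

We claim that each $k$ can be given an *owner* $o(k)\in\{1,\dots,N\}$ so that

$$\sum_{k\in E\text{ eligible},\ o(k)=i}\ell_{i,k}\ge\frac c{8N}\quad\text{for every }i\text{ and every passage }E\text{ of }i.\tag{15}$$

Indeed, choose the owners independently and uniformly. The sum in (15) has mean at least $c/(4N)$ and variance at most $\sum_E\ell_{i,k}^2\le\sigma_E$. By Chebyshev's inequality, (15) fails for some passage with probability at most $64N^2\sigma/c^2<1$.

*Step 2: the trajectory.* In $\mathbb R^3=\mathbb R\times\mathbb R^2$ consider the cone $\mathcal K=\{(u,\zeta):\|\zeta\|\le u\}$ and the map $J(u,\zeta_1,\zeta_2)=(0,-\zeta_2,\zeta_1)$. Any two vectors of $\mathcal K$ have a nonnegative inner product. We call $\|\zeta\|/u$ the *slope* of $(u,\zeta)$.

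We work in $(\mathbb R^3)^N$, where $J$ acts blockwise. For a set $I$ of indices, $x^{[I]}$ is $x$ with the blocks outside $I$ replaced by zero, and $x^{[i]}=x^{[\{i\}]}$. Every block of $x_0$ is $(1,\frac12,0)$.

At a time $k\ge k_0$, index $i$ is *resting* if $h_i(k)\ge c$. At the start of a passage it becomes *draining* and joins the end of a queue, with ties broken arbitrarily. Resting and draining indices are *live*. No index is live before $k_0$.

For a draining $i$, let $I_i$ consist of the resting indices and of those behind $i$ in the queue. This set is nonempty by (14). Writing $x=x_k$, define $\varphi_i\in(0,\pi/2)$ by

$$\tan\varphi_i=\|x^{[i]}\|/\|x^{[I_i]}\|.$$

At the start of each iteration, remove from the queue, one at a time, every draining $i$ with $\varphi_i\le B\sqrt{\sigma_E}$, where $E$ is its passage. A removed index is not live until it is resting again.

With $\lambda=1/\alpha_{i,k}$, define displacements $d_i$ by the following rules.

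(T) Suppose that $i$ is draining, $k$ is eligible in its passage, and $o(k)=i$. Put $\eta=B\lambda$, so that $\eta<\varphi_i$ and $\eta\le1/2$. With $\varrho=\|x^{[i]}+x^{[I_i]}\|$, put
$$d_i=\varrho\sin\eta\left(\sin(\varphi_i-\eta)\frac{x^{[I_i]}}{\|x^{[I_i]}\|}-\cos(\varphi_i-\eta)\frac{x^{[i]}}{\|x^{[i]}\|}\right).$$
Adding $d_i$ to $x$ replaces $(\varrho,\varphi_i)$ by $(\varrho\cos\eta,\varphi_i-\eta)$.

(R) If (T) does not apply, $i$ is live and $\lambda\le1/2$, put $d_i=-\lambda Jx^{[i]}-\lambda^2x^{[i]}$.

(D) In all other cases put $d_i=-\frac\lambda{1+\lambda}x^{[i]}$.

Set $y_{i,k}=\bar y_{i,k}=z_{i-1,k}+d_i$ in (5). Then $x_{k+1}=x_k+\sum_iw_{i,k}d_i$. At most one index uses (T) in each iteration.

*Step 3: the trajectory stays away from zero.* We show by induction that no index $i$ is live at a time in $A_i$. As long as this is true, the gains of all steps of live indices sum to at most $\sigma$.

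All blocks then remain nonzero. Rules (T) and (D) preserve slopes, and (R) multiplies the slope of block $i$ by a factor in $[1,e^{2q_{i,k}}]$. Hence all slopes of $x_k$ lie in $[1/2,3/4]$. Each rule consequently satisfies

$$\langle d_i,x_k\rangle+\|d_i\|^2\le0,\tag{16}$$

with equality for (T).

Regard an update as the addition of the (T)-term, if there is one, followed by the other terms. For a draining $i$, the angle $\varphi_i$ is affected as follows.

- Its own (T)-term decreases $\varphi_i$ by at least $\arctan(w_{i,k}\sin\eta\cos\eta)\ge B\ell_{i,k}/2$.
- A (T)-term of an index ahead of $i$ multiplies $x^{[i]}$ and $x^{[I_i]}$ by the same factor, so it leaves $\varphi_i$ unchanged.
- A (T)-term of an index $j$ behind $i$ acts within $I_i$. It multiplies $\|x^{[I_i]}\|$ by at least $1-2B^2q_{j,k}$.
- An (R)-term or (D)-term of a live index $j$ multiplies the norm of block $j$ by a factor in $[1-4q_{j,k},1]$.
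- Removing an index of $I_i$ with passage $E'$ multiplies $\|x^{[I_i]}\|$ by at least $1-B^2\sigma_{E'}$. New resting indices only increase this norm.

The product of all these loss factors is at least $1-(3B^2+4)\sigma\ge1/2$. The derivative of $\varphi$ with respect to $\log\tan\varphi$ is at most $1/2$. Thus the losses raise $\varphi_i$ by at most $\frac12\log2$ in total.

If $i$ were draining throughout its passage, then by (15) its own steps would lower $\varphi_i$ by at least $Bc/(16N)=2$. This is impossible, because $2>\pi/2+\frac12\log2$. So $i$ is removed before the next time in $A_i$, which completes the induction.

The same loss factors control the joint norm of all live blocks. That norm never falls below half of its value at $k_0$, and therefore

$$\inf_k\|x_k\|>0.\tag{17}$$

*Step 4: the bifunctions.* Define the closed convex cones $S_i=\{x\in\mathcal K^N:x^{[i]}=0\}$, whose intersection is $\{0\}$. Put $v_{i,k}=\alpha_{i,k}(z_{i-1,k}-\bar y_{i,k})=-\alpha_{i,k}d_i$.

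For $j\ne i$, block $j$ of $d_i$ is a nonnegative multiple of block $j$ of $x_k$, and it vanishes unless $i$ uses (T). By (16), it follows that $\langle d_i,d_j\rangle\le0$ for $i\ne j$. Consequently,

$$\langle v_{i,k},\bar y_{i,k}\rangle\ge0\qquad\text{and}\qquad\langle v_{i,k},x\rangle\le0\quad\text{for }x\in S_i.\tag{18}$$

The first inequality gives $\|\bar y_{i,k}\|\le\|z_{i-1,k}\|$. Hence the trajectory is bounded, and by the three rules so are the vectors $v_{i,k}$. Block $i$ of $x_k+d_i$ lies in $\mathcal K$, because (R) raises its slope by a factor smaller than $4/3$. It follows that $\bar y_{i,k}\in\mathcal K^N$.

Let $G_i$ be the closure of

$$\{(\bar y_{i,k},v_{i,k}):k\ge0\}\ \cup\ \{(y,\,y-P_{S_i}y):y\in\mathbb R^{3N}\},$$

and define on $C=\mathbb R^{3N}$

$$f_i(x,y)=\max\{\langle v,y-x\rangle:(x,v)\in G_i\}.$$

The set $G_i$ is the closed graph of a locally bounded multifunction with nonempty values. Therefore $f_i$ is finite, upper semicontinuous in $x$, convex in $y$, and zero on the diagonal.

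By construction $\bar y_{i,k}$ solves (12). Moreover, the AEP at any point $z$ with parameter $\alpha$ is solved by $(\alpha z+P_{S_i}z)/(\alpha+1)$.

The inequalities (18) hold for all pairs in $G_i$, so $f_i(y,x)\le0$ for $x\in S_i$ and all $y$. Also $S_i\subset\mathcal S(f_i)$, because $(x,0)\in G_i$ for $x\in S_i$. To prove that $f_i$ is admissible, it remains to show that it has no other solutions.

Let $e$ be the vector all of whose blocks are $(1,0,0)$, and put

$$H_i(y)=y+Jy^{[i]}-\sum_{j\ne i}e^{[j]}.$$

We claim that $\langle v,H_i(y)\rangle>0$ whenever $(y,v)\in G_i$ and $y\notin S_i$. For $v=y-P_{S_i}y$ this product is at least $\|v\|^2>0$.

Now let $(y,v)=(\bar y_{i,k},v_{i,k})$ and $x=x_k$. We have $z_{i-1,k}^{[i]}=(1+\tau)x^{[i]}$, where $\tau\ge0$ comes from a (T)-step of another index. Since $\sigma_E\to0$ along the passages, the (T)-displacements tend to zero, and so $\tau\|x^{[i]}\|\to0$ as $k\to\infty$. The three rules give the following bounds.

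- Under (T), $\langle v,Jy^{[i]}\rangle=0$, and $\langle v,H_i(y)\rangle\ge\|v^{[I_i]}\|/\sqrt2\ge B\|y^{[i]}\|/\sqrt2$.
- Under (R), $\langle v,H_i(y)\rangle\ge\langle v,Jy^{[i]}\rangle=(1+\tau)\|Jx^{[i]}\|^2\ge\|x^{[i]}\|^2/5>0$, and $\|x^{[i]}\|\ge\|y^{[i]}\|-o(1)$.
- Under (D), $\langle v,H_i(y)\rangle\ge\|v\|^2>0$, and $\|v\|\ge\|y^{[i]}\|-o(1)$.

These bounds prove the claim for the pairs of the trajectory and for their limits, because a point of $\mathcal K^N\setminus S_i$ has $y^{[i]}\ne0$.

Thus $f_i(y,y-H_i(y))<0$ for $y\notin S_i$, and $\mathcal S(f_i)=S_i$. The bifunctions are admissible, and their only common solution is $0$. By (17), the run constructed above does not converge to it. Hence (A) fails. △

**Remark 3.1. (scope of the necessity results).** The sufficiency statements cover all the pseudomonotone data of [12]. The counterexample in Theorem 3.1 satisfies (1) but is not claimed to be pseudomonotone, and it selects particular solutions of the AEPs. For Algorithm 1 we have proved necessity only in the regimes of Theorem 2.2. For Algorithm 2 restricted to fully pseudomonotone data, we do not claim necessity for arbitrary parameters.
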